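# A Polylogarithmic Integrality Gap for Event-Based Formulations of the Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for the dial-a-ride problem (DARP) depend on strong linear programming (LP) relaxations. Gaul, Klamroth, Pfeiffer, Schulz, and Stiglmayr proved that their location-augmented-event-based formulation is at least as tight as the location-based one, and sometimes tighter. We bound its distance from the integer problem. Suppose that the time windows fix the order of the stops. Then every LP solution with $K$ vehicles of capacity $Q$ can be rounded so that cost and fleet size grow by a factor $O(\log(2K)(\log Q+\log^2(2K)))$, whatever the number $n$ of requests. For every fixed $K\ge4$, the resulting order $\log Q$ is optimal. The location-based relaxation can lose a factor $n/3$, already for $K=Q=2$. For arbitrary time windows, we give a time-indexed formulation that is tighter than both and also has a rounding factor independent of $n$.

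## 1 Introduction

A ridepooling provider has to assign requests to vehicles and route the vehicles subject to capacities, time windows, and maximum ride times. This is the dial-a-ride problem. Event-based mixed-integer linear programming (MILP) formulations have small LP gaps on its benchmark instances. We ask what can be guaranteed about these gaps in the worst case.

Gaul et al. (2025) introduced the location-augmented-event-based (LAEB) formulation and compared it with the location-based (LB) formulation. Theorem 3 of their preprint states that the LP values satisfy $Z^{rel}_{LAEB}\ge Z^{rel}_{LB}$, with strict inequality for some instances. The preprint also claimed that the LAEB formulation is integral when the time windows fix the order of the stops. That claim, its Theorem 2, is false and was withdrawn by the authors. The remaining comparison does not say how far either bound is from the optimum.

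### 1.1 Related Work

The LB formulation is due to Ropke et al. (2007), and the event graph to Gaul et al. (2022). Other formulations select route fragments (Rist and Forbes, 2021) or entire tours (Gschwind and Irnich, 2015). Golak and Schulz (2026) strengthen the LAEB formulation by ride-time inequalities. Zhao et al. (2026) expand the event graph over time, and the model in Section 2.3 is a variant of theirs.

We know of no worst-case guarantee specific to these relaxations. For tour-based formulations without a fleet limit, the set covering bound of Chvátal (1979) gives a gap of at most $1+\ln n$. Bramel and Simchi-Levi (1997) show that the gap vanishes asymptotically for random vehicle routing instances with time windows. With fixed times and no pooling, the problem is a network flow problem (Dantzig and Fulkerson, 1954; Bertsimas et al., 2019). Pooling leads to covering pairs of nodes by paths in an acyclic graph, whose complexity is studied by Beerenwinkel et al. (2015). Approximation algorithms such as those of Zhao and Xiao (2026) concern the DARP without time windows.

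Our proofs use randomized rounding (Raghavan and Thompson, 1987), shifting (Hochbaum and Maass, 1985), and shift graphs (Erdős and Hajnal, 1968). The tree in Lemma 7 is modelled on the tree-partitions of Ding and Oporowski (1995).

### 1.2 Our Contribution

- In the setting of the withdrawn claim, we prove a rounding guarantee for the LAEB relaxation that is polylogarithmic in $KQ$ and independent of $n$ (Theorem 2). This is the main result.
- For every fixed $K\ge4$, the guarantee is optimal up to a constant factor. The LB relaxation has no guarantee in terms of $K$ and $Q$, and the ratio of the two LP bounds can be linear in $n$ (Theorem 3).
- For arbitrary time windows, we extend the comparison of Gaul et al. by a third, tighter formulation with a rounding guarantee (Theorem 4).

Section 2 gives the formulations, Section 3 states the results, and Section 4 concludes. All proofs are in the electronic companions.

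## 2 MILP Formulations

There are $n$ requests and $K$ vehicles of capacity $Q$, based at a depot $0$. Request $i$ has a size $q_i\in\{1,\dots,Q\}$, a service time $s_i>0$, and a maximum ride time $L_i$. Its pick-up location $i^+$ and its delivery location $i^-$ are its *ends*. Let $N$ be the set of all $2n$ ends. Each $u\in N$ has a time window $[e_u,\ell_u]$ and the service time $s_u$ of its request.

Travel times $t_{uv}$ and costs $c_{uv}$ are non-negative, vanish for $u=v$, and satisfy the triangle inequality. They need not be symmetric or related to each other. We assume that the windows have been tightened so that leaving and returning to the depot impose no further restriction.

A *tour* is a feasible depot-to-depot itinerary of one vehicle. Deleting requests from a tour leaves a tour of no greater cost. The objective is the total cost.

### 2.1 Location-Based MILP Formulation

The depot is split into $0^+$ and $0^-$. The binary variable $\bar x_{uv}$ indicates a direct drive from $u$ to $v$. Every end is entered and left once, and $0^+$ is left at most $K$ times. The service start times $B_u$ and loads $Q_u$ satisfy

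$$B_v\ge B_u+s_u+t_{uv}-M_{uv}(1-\bar x_{uv}),\qquad e_u\le B_u\le \ell_u,\qquad B_{i^-}-B_{i^+}-s_i\le L_i, \tag{1}$$

$$Q_v\ge Q_u+d_v-Q(1-\bar x_{uv}),\qquad \max\{0,d_v\}\le Q_v\le\min\{Q,Q+d_v\}. \tag{2}$$

Here $M_{uv}\ge \ell_u+s_u+t_{uv}-e_v$, $d_{i^\pm}=\pm q_i$, and $d_{0^\pm}=0$. For every set $S$ that contains $0^+$ and some $i^-$, but neither $0^-$ nor $i^+$, one also requires

$$\sum_{u,v\in S}\bar x_{uv}\le |S|-2. \tag{3}$$

### 2.2 Location-Augmented-Event-Based MILP Formulation

An *event* consists of a location and the other requests on board there, subject to the capacity. The arc set $A$ joins events that can follow each other directly, and the depot event represents an empty vehicle. There is a binary variable $x_a$ for each $a\in A$. The constraints are:

- flow is conserved at every event;
- the pick-up events of each request receive one unit of flow in total;
- at most $K$ units leave the depot;
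- (1) holds for distinct $u,v\in N$, where $\bar x_{uv}$ is the total flow from events at $u$ to events at $v$.

### 2.3 Time-Indexed Event-Based MILP Formulation

Suppose that all time data are integers. Let $\Omega_i$ be the set of integer pairs $(\theta,\theta')$ of pick-up and delivery times for request $i$ that respect its windows and satisfy $t_{i^+i^-}\le\theta'-\theta-s_i\le L_i$. Put $\omega=\max_i|\Omega_i|$. If all windows have length at most $TW$, then $\omega\le(TW+1)^2$.

A *timed event* is an event together with a pair from $\Omega_i$ for each request $i$ occurring in it. Two timed events are joined if the underlying events are joined, the pairs of common requests agree, and the two service start times leave room for service and travel. The time-indexed event-based (TIEB) formulation imposes the first three constraints of Section 2.2 on this graph. It has at most $\omega^{Q+1}|A|$ variables.

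The formulation is exact. Indeed, the schedules of a tour are described by difference constraints with integer data, so every tour has an integer schedule.

## 3 Theoretical Analysis

We call an instance *ordered* if it satisfies the two conditions of the withdrawn claim:

1. $\ell_{i^-}-e_{i^+}-s_i\le L_i$ for every request $i$.
2. For all distinct $u,v\in N$, either $\ell_u+s_u+t_{uv}\le e_v$ or $e_u+s_u+t_{uv}>\ell_v$.

We write $u\prec v$ in the first case of condition 2. In the second case, the arcs from $u$ to $v$ are deleted. By the triangle inequality and $s_u>0$, the relation $\prec$ is a strict partial order. Condition 2 always holds if every window is a single point.

A *fractional cover* assigns weights $z_\tau\ge0$ to tours so that the tours serving each request have total weight 1 and all tours together have weight at most $K$. We begin with a consequence of flow decomposition.

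**Theorem 1.** *On an ordered instance, the LP-feasible flows of the LAEB formulation are exactly the flows induced by fractional covers.*

Companion B contains the proof. A *$\varphi$-rounding* of an LP solution of cost $Z$ is a set of at most $\varphi K$ tours that serves every request once and costs at most $\varphi Z$. Capacities, time windows, and ride times are respected exactly. With logarithms to base 2, put

$$\alpha(K,Q)=\log(2K)\,\bigl(\log Q+\log^2(2K)\bigr).$$

**Theorem 2.** *There is an absolute constant $C$ such that, on every ordered instance, every feasible solution of the LAEB relaxation has a $\varphi$-rounding with*
$$\varphi=\min\{Q,\;C\,\alpha(K,Q)\}.$$

The proof is in Companion C. The factor $Q$ is elementary, and the work lies in the second bound. We note three consequences.

- For a given fleet, the loss stays bounded however many requests are served and however long the horizon is.
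- If the fleet is not limited, Theorem 2 bounds the ordinary integrality gap. One may then take $K$ to be the number of vehicles used by an LP optimum, rounded up.
- By Theorem 1, the guarantee also holds for the set partitioning relaxation of ordered instances.

The next theorem gives lower bounds for both formulations.

**Theorem 3.** *The following hold for ordered instances with single-point windows, unit sizes, and symmetric costs equal to the travel times.*

*(a) For every $Q\ge4$, there is an instance with an LAEB LP solution of cost $Z>0$ for $K=4$ such that every set of tours serving all requests has at least $\frac12\log Q$ members and costs at least $\frac1{12}Z\log Q$.*

*(b) For every $n\ge3$, there is an instance with $Q=2$ and $Z^{rel}_{LB}\le3$ for all $K\ge2$. Its LAEB relaxation is infeasible for $K<n/2$ and has value $n$ otherwise.*

The proof is in Companion D. The theorem has the following implications.

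- For every fixed $K\ge4$, the best possible factor in Theorem 2 is $\Theta(\log Q)$. Additional vehicles cannot be avoided.
- The ratio $Z^{rel}_{LAEB}/Z^{rel}_{LB}$ can reach $n/3$, and Theorem 2 has no analogue for the LB formulation.
- Integrality cannot be restored by another small formulation. For even $n$ and $K=n/2$, the solutions of the instance in (b) project, through the variables $\bar x_{i^+j^+}$, onto the perfect matchings of the complete graph on $n$ nodes. Every extended formulation of that polytope has $2^{\Omega(n)}$ inequalities (Rothvoss, 2017).

Finally, we drop the assumption that the instance is ordered.

**Theorem 4.** *For every instance with integer time data,*
$$Z^{rel}_{LB}\le Z^{rel}_{LAEB}\le Z^{rel}_{TIEB},$$
*and every feasible solution of the TIEB relaxation has a $C\omega\,\alpha(\omega K,Q)$-rounding. There is an instance with $Z^{rel}_{LAEB}=0<Z^{rel}_{TIEB}$.*

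The first inequality is the theorem of Gaul et al. The other statements are proved in Companion E.

## 4 Conclusion

On ordered instances, the LAEB relaxation loses at most a polylogarithmic factor in the number of seats $KQ$, whereas the LB relaxation can lose a factor linear in $n$. For general windows, a guarantee independent of $n$ holds at the price of a pseudo-polynomial model and a dependence on the window lengths.

Our constants are large, so the results do not predict the gaps observed on benchmarks. We also have not determined the optimal dependence on $K$. In particular, we leave open whether the factor $O(\log Q)$ holds uniformly in $K$.

# Electronic Companions

## A Notation

Given an ordered instance and a fractional cover $z$ of cost $Z$, we use the following notation. All constants hidden in $O(\cdot)$ are absolute.

| Symbol | Meaning |
|---|---|
| $<$ | a fixed linear order on $N$ extending $\prec$; every tour is increasing in it |
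| $\bar x_{uv}$ | weight of the tours that visit $v$ directly after $u$ |
| $w(Y)$ | weight of the tours that visit at least one location of $Y\subseteq N$ |
| $Z[u,v]$ | sum of $c_{u'v'}\bar x_{u'v'}$ over all $u\le u'<v'\le v$ |
| $Z[Y]$ | $Z[\min Y,\max Y]$ |

## B Proof of Theorem 1

After the arc deletion, every cycle of the event graph contains the depot event. An LP-feasible flow therefore decomposes into cycles through the depot. Each cycle respects pairing, precedence, and capacity. Its locations form a $\prec$-chain, so $B=e$ is a feasible schedule by conditions 1 and 2. The weights of the cycles thus form a fractional cover.

Conversely, a fractional cover induces a flow that satisfies the three flow constraints. Take $B=e$. The first inequality of (1) holds at $\bar x_{uv}=0$ by the choice of $M_{uv}$. If $u\prec v$, it also holds at $\bar x_{uv}=1$, and hence in between. Otherwise $\bar x_{uv}=0$. The ride-time constraints follow from condition 1. ∎

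## C Proof of Theorem 2

By Theorem 1, it suffices to round a fractional cover $z$ of cost $Z$. Section C.1 gives the factor $Q$.

For the other factor, we split $N$ recursively into cells, so that the weight of the tours visiting a cell decreases geometrically (C.2 and C.3). A cell with many unserved requests contains a chain of locations at which vehicles can cheaply change from one tour to another (C.5). Along such a chain, independent random choices can be made in parts of bounded size (C.4). One integral flow per level then joins the resulting routes (C.6).

### C.1 The factor $Q$

The rides in a tour are intervals, at most $Q$ of which overlap. The tour therefore splits into at most $Q$ tours without pooling, each of no greater cost. The resulting weighted tours form a flow of value at most $QK$ and cost at most $QZ$. It lives in the acyclic network with one node per request and an arc from $i$ to $j$ whenever $i^-\prec j^+$, and each node has throughput 1. Integrality of network flows gives a $Q$-rounding.

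### C.2 An order with cheap connections

Let $\gamma=1/(100K^2)$. For distinct $u,v\in N$, write $u\lhd v$ if the capacities $\bar x$ on $N$ admit a flow of value $\gamma$ from $u$ to $v$. This implies $u\prec v$. The relation is transitive by the max-flow min-cut theorem. If tours of weight at least $\gamma$ visit $u$ and later $v$, then $u\lhd v$. In particular, $i^+\lhd i^-$.

From now on, comparability refers to $\lhd$. An *ideal* is a set that is closed downwards under $\lhd$. A set $Y$ is *convex* if $u\lhd v\lhd u'$ and $u,u'\in Y$ imply $v\in Y$. Ideals, their complements, intervals of $<$, and intersections of convex sets are convex. Every convex set is a difference $I'\setminus I$ of ideals $I\subseteq I'$, where $I'$ is its downward closure.

A tour *enters* an ideal if it visits a location of $N$ outside the ideal and later one inside. A tour is *clean* for $Y$ if it visits $Y$ and its visits to $Y$ are consecutive.

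**Lemma 5.**

*(a) If $u\unlhd v$, then $c_{uv}\le Z[u,v]/\gamma$.*

*(b) $N$ can be partitioned into at most $K$ chains of $\lhd$. We fix such chains and call them lines.*

*(c) The tours entering a given ideal have weight at most $1/100$.*

*(d) Let $Y$ be convex. The tours that visit $Y$ but are not clean for it have weight at most $1/50$. At most $4KQ$ requests have exactly one end in $Y$.*

*Proof.* (a) Every path of the flow lies between $u$ and $v$ and costs at least $c_{uv}$.

(b) Two incomparable locations share tours of weight less than $\gamma$. Any $K+1$ pairwise incomparable locations would thus be visited by weight at least $K+1-\binom{K+1}2\gamma>K$, which is impossible. Now apply Dilworth's theorem.

(c) Let $I$ be an ideal and let $\Lambda,\Lambda'$ be lines. Suppose that the arcs from $\Lambda\setminus I$ to $\Lambda'\cap I$ have total capacity at least $\gamma$. Put $u=\min(\Lambda\setminus I)$ and $v=\max(\Lambda'\cap I)$. The source side of a $u$–$v$ cut of capacity less than $\gamma$ would contain all of $\Lambda\setminus I$ and none of $\Lambda'\cap I$. So no such cut exists, and $u\lhd v$. This contradicts $v\in I$ and $u\notin I$. Summing over the pairs of lines gives the bound $K^2\gamma$.

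(d) Write $Y=I'\setminus I$. A tour that leaves $Y$ and returns enters $I$ or $I'$, which proves the first claim.

If a request has exactly one end in $Y$, then one of the two ideals contains its pick-up but not its delivery. Fix this ideal. A tour that does not enter it has all its requests of this kind on board together, so it serves at most $Q$ of them. Each request has weight at least $0.99$ on such tours. Hence there are at most $2KQ$ such requests per ideal. ∎

### C.3 A hierarchy of cells

Let $\mu_j=0.9^jK$, and let $h=O(\log(2K))$ be the largest index with $\mu_h\ge1$. A *cell* of level $j\le h$ will be a convex set $X$ with $w(X)\le\mu_j$. The only cell of level 0 is $N$.

Call $Y\subseteq X$ *light* if it is a singleton, or if it is convex and $w(Y)\le0.9\mu_j$. Convex subsets of light sets are light.

**Lemma 6.** *$X$ has a partition into light sets such that every light subset of $X$ meets at most $3K$ parts.*

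*Proof.* Choose a partition into light sets that minimizes the number of intersecting pairs (part, line). Let $Y=I'\setminus I$ be light. Replace every part $P$ by $P\cap I$ and $P\setminus I'$, and add $Y$. This is again a partition into light sets.

Convex sets meet a line $\Lambda$ in intervals. Suppose that $Y\cap\Lambda$ meets $k_\Lambda$ of the old intervals. If $k_\Lambda\ge1$, these are replaced by at most three intervals, and the others are unchanged. If $k_\Lambda=0$, at most one interval is split in two. The number of pairs therefore changes by at most $\sum_\Lambda(3-k_\Lambda)$. Minimality gives $\sum_\Lambda k_\Lambda\le3K$. ∎

The parts are the *children* of $X$ and are cells of level $j+1$. The cells of level $h+1$ are singletons, since every location has weight 1.

The *passage* $\pi$ of a clean tour through $X$ is its part from the first to the last visit to $X$. Define

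$$\Gamma(X)=\sum_{\tau\text{ clean for }X}z_\tau\bigl(c(\pi_\tau)+Z[\pi_\tau]/K\bigr).$$

The passages of one tour through different cells of one level span disjoint intervals of $<$. Consequently,

$$\sum_{X\text{ of level }j}\Gamma(X)\le2Z. \tag{4}$$

### C.4 Rounding along a chain

A *route* is a $\preceq$-increasing sequence of locations together with a set of requests that it serves. Both ends of each served request must occur in the sequence, and other locations may occur as well. The *load* at $u$ is the total size of the served requests with $i^+\le u<i^-$.

Fix locations $p_0\prec\dots\prec p_m$ with $m\ge1$, called *ports*. *Gap* $k$ is the set $\{v:p_{k-1}\le v<p_k\}$. A *trip* is a sequence
$$p_a\preceq v_1\prec\dots\prec v_l\prec p_{a'}.$$
Its *stops* are $v_1,\dots,v_l$, and it *occupies* the gaps $a+1,\dots,a'$.

A *plan* is a set of trips that occupy disjoint gaps and whose stops all belong to one tour. It *carries* a request if both ends are among its stops. In a weighted family of plans, each trip has the weight of its plan, and trips of different plans count as different.

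**Lemma 7.** *Let $\mu,\kappa\ge1$, and consider plans of total weight at most $\mu$. Let $R'$ be a set of requests, each carried by weight at least $1/2$. Suppose that every trip has at most $\kappa$ stops and every gap contains at most $\kappa$ ends of $R'$. Let $H=\sum_kc_{p_{k-1}p_k}$, and let $G$ be the weighted cost of all trips.*

*If $\rho\ge C_0\log(2\kappa Q\mu)$, where $C_0$ is an absolute constant, then $R'$ can be served by at most $44\rho\mu$ routes from $p_0$ to $p_m$ with load at most $2Q$ and total cost at most $44\rho(\mu H+G)$.*

*Proof.* For a port $p$, each plan carries requests with $i^+<p\le i^-$ of total size at most $Q$. Hence

$$\sum_{i\in R':\ i^+<p\le i^-}q_i\le2Q\mu. \tag{5}$$

Let $\varepsilon=1/36$. We proceed in four steps.

**1. A tree of blocks.** A *block* is a non-empty interval of gaps. When we say that a trip meets, covers, or is contained in a block, we refer to the gaps it occupies. The *special gaps* of a trip are its first gap, its last gap, and the gaps of its stops.

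The root consists of all gaps and has one child, which again consists of all gaps. In every non-root block $W$ of the tree, we mark some gaps. The children of $W$ are its maximal unmarked intervals. We mark:

- one arbitrary gap;
- every gap containing an end of a request of $R'$ whose other end lies outside $W$;
- further gaps, so as to ensure the following property.

> **(P)** For each child $U$ of $W$, the trips that have a special gap in $U$ but are not contained in $W$ have weight less than $\varepsilon$.

By (5), the second rule marks at most $4Q\mu$ gaps. For the third rule, note that each plan has at most two trips that meet $W$ without being contained in it. Put the weight of each such trip on each of its special gaps. The total is at most $2\mu(\kappa+2)$. Scan $W$ from the left, and mark the current gap whenever the weight accumulated since the last mark reaches $\varepsilon$.

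Thus the numbers of marks and of children of a block are at most some $\Delta=O(\mu(Q+\kappa))$. Property (P) holds trivially at the root.

For a request of $R'$, take the deepest block $U$ containing both ends. We say that the parent of $U$ *owns* the request. By the second rule, the gap of each end is marked in $U$ or in a child of $U$. A block therefore owns at most $2\kappa\Delta^3$ requests.

Let $\mathcal T(W)$ be the set of trips that are contained in $W$ and stop at an end of a request owned by $W$. Such a trip occupies a gap marked in a child or grandchild of $W$. It is therefore not contained in any block three or more generations below $W$.

**2. Discarding trips.** The *successors* of $W$ are the blocks four generations below it. For a successor $W'$, let $\beta(W')$ be the weight of the trips in $\mathcal T(W)$ that meet $W'$. For any block $W$, let $\nu(W)\le\mu$ be the weight of the plans having a trip contained in $W$.

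A trip of $\mathcal T(W)$ that meets $W'$ without covering it has a special gap in $W'$. By (P), applied to the parent of $W'$, these trips have weight less than $\varepsilon$. The trips of $\mathcal T(W)$ that cover $W'$ belong to distinct plans, which count in $\nu(W)$ but not in $\nu(W')$. Hence $\beta(W')-\varepsilon\le\nu(W)-\nu(W')$.

Call $W'$ *busy* if $\beta(W')\ge2\varepsilon$, and *quiet* otherwise. Then

$$\beta(W')\le2\bigl(\nu(W)-\nu(W')\bigr)\qquad\text{for busy }W'. \tag{6}$$

Obtain $\mathcal T^*(W)$ from $\mathcal T(W)$ by discarding all trips that meet a quiet successor.

Consider a request owned by $W$. By (P), the trips that stop at one of its ends but are not in $\mathcal T(W)$ have weight less than $\varepsilon$. Neither end lies in a successor. A discarded trip through an end thus meets the nearest quiet successor to the left or to the right of that end. This loses weight less than $4\varepsilon$ per end. So the plans, restricted to $\mathcal T^*(W)$, still carry the request with weight at least $\frac12-9\varepsilon=\frac14$.

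**3. Sampling.** For a fixed block $W$, draw each restricted plan independently a Poisson number of times, with mean $\rho$ times its weight. We claim that the following hold together with positive probability:

- (i) every request owned by $W$ is carried by a drawn plan;
- (ii) for every busy successor $W'$, at most $2\rho\beta(W')$ drawn plans have a trip meeting $W'$;
- (iii) at most $4\rho\mu$ plans are drawn;
- (iv) the drawn trips cost at most $4\rho$ times the weighted cost of $\mathcal T(W)$.

Condition (i) fails for a given request with probability at most $e^{-\rho/4}$. By the Chernoff bound, (ii) fails for a given busy successor with probability at most $e^{-\rho\beta(W')/3}\le e^{-2\varepsilon\rho/3}$. There are at most $2\kappa\Delta^3+\Delta^4$ such events, so their total probability is below $1/2$ if $C_0$ is large. By Markov's inequality, (iii) and (iv) each fail with probability at most $1/4$. This proves the claim. Fix a successful outcome for every block.

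**4. Assigning vehicles.** Group the blocks by their depth modulo 4. Each group receives its own $\lceil10\rho\mu\rceil\le11\rho\mu$ vehicles, and its blocks are processed from the top down. When $W$ is processed, each earlier block of the group is an ancestor of $W$ or is disjoint from $W$.

Call a vehicle *unavailable* if one of its trips meets $W$. Let $W_1,\dots,W_k=W$ be the blocks of the group on the path to $W$. A trip assigned at $W_l$ that meets $W$ also meets $W_{l+1}$, which must then be busy. By (ii) and (6), the number of unavailable vehicles is at most

$$\sum_{l<k}4\rho\bigl(\nu(W_l)-\nu(W_{l+1})\bigr)\le4\rho\mu.$$

No request assigned earlier in the group has an end in $W$. The current load of each vehicle is therefore constant on $W$. Call the vehicle *full* if this load exceeds $Q$. By (5), at most $2\mu$ vehicles are full.

At least $4\rho\mu$ vehicles are neither unavailable nor full. By (iii), we can give the drawn plans to distinct ones among them. Assign each request owned by $W$ to one vehicle whose new plan carries it. A plan adds load at most $Q$, and only within $W$. All loads thus stay at most $2Q$.

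Outside its trips, each vehicle drives from port to port, at cost at most $H$. By the end of Step 1, the sets $\mathcal T(W)$ of one group are pairwise disjoint. By (iv), the trips of a group then cost at most $4\rho G$. Summing over the four groups proves the lemma. ∎

### C.5 Ports and plans in a cell

We treat the cells from the bottom up. A cell $X$ of level $j\le h$ receives a set $R_X$ of requests. It consists of the requests whose ends lie in two different children of $X$, and of the requests *passed up* by the children. The cell will pass up at most $E_j$ requests and *keep* the rest. Cells of level $h+1$ pass up nothing.

Set $\lambda=K/\gamma=100K^3$, $E_{h+1}=0$, and

$$b_j=(\lambda+2)(2K+3)\cdot3K(4KQ+2E_{j+1}),\qquad f_j=4\lambda b_j,\qquad E_j=16Kf_j.$$

Then $E_j\le(2K)^{O(1)}(Q+E_{j+1})$, and so $E_0\le Q(2K)^{O(h+1)}$. Fix an integer

$$\rho=O\bigl(\log Q+\log^2(2K)\bigr)$$

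such that $e^\rho>2E_0$ and $\rho\ge C_0\log(4f_jQK)$ for all $j$.

Now fix $X$, and write $\mu,b,f,\Gamma$ for $\mu_j,b_j,f_j,\Gamma(X)$. The ends of the requests in $R_X$ are called *terminals*. By Lemma 5(d), a child contains at most $4KQ+2E_{j+1}$ terminals. By Lemma 6,

$$\text{every light set contains at most }3K(4KQ+2E_{j+1})\text{ terminals.} \tag{7}$$

**1. Segments.** A *segment* is a set of $<$-consecutive elements of $X$. For $g$ in a segment $J$, the *lower set* of $g$ is $\{v\in J:v\unlhd g\}$, and its *upper set* is $\{v\in J:g\unlhd v\}$. Both are convex. Call $g$ *central* in $J$ if both sets have weight greater than $0.9\mu$.

Starting from the left, cut $X$ into shortest possible segments $J_1,\dots,J_r$ that have central locations $g_1,\dots,g_r$. A possibly empty rest $J_{r+1}$ without a central location remains.

A segment without a central location is covered by $2K$ light sets. To see this, take on each line the last element of the segment whose lower set has weight at most $0.9\mu$, and the first whose upper set has weight at most $0.9\mu$, as far as they exist. That lower set and that upper set cover the line within the segment. Removing the last element of $J_k$, $k\le r$, leaves a segment without a central location. Hence each of $J_1,\dots,J_{r+1}$ is covered by $2K+1$ light sets.

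Next, consider the elements $v\in X$ before $J_k$ that do not satisfy $v\lhd g_k$. They form a convex set. A tour visiting both this set and the lower set of $g_k$ enters the ideal $\{v:v\unlhd g_k\}$. By Lemma 5(c), the set has weight at most $0.1\mu+0.01$, so it is light. Likewise, the elements $v\in X$ after $J_k$ that do not satisfy $g_k\lhd v$ form a light set; here one uses the ideal $N\setminus\{v:g_k\unlhd v\}$. Thus the elements of $X$ incomparable with $g_k$ are covered by $2K+3$ light sets.

Finally, $w(X)\le\mu$, Lemma 5(d), and $0.8\mu-\frac1{50}\ge\frac\mu2$ give:

> **(L)** For $k<k'$, choose the lower or upper set of $g_k$, and the lower or upper set of $g_{k'}$. The clean tours visiting both chosen sets have weight at least $\mu/2$.

**2. Ports.** Among the indices $2,\dots,r-1$, choose the residue class modulo $\lambda$ with the smallest sum of the values $Z[J_k]$. The class may be empty. Its central locations are the ports $p_0<\dots<p_m$.

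The part of $X$ in any gap lies in at most $\lambda+2$ segments. The same holds for the part before $p_0$, for the part from $p_m$ on, and for all of $X$ if there is no port. By (7) and Step 1:

> **(T)** Each of these parts contains at most $b$ terminals. At most $b$ terminals are incomparable with any given port.

If there are fewer than two ports, then $|R_X|\le2b\le E_j$, and we pass up all of $R_X$. Assume from now on that $m\ge1$.

Let $\sigma$ be the sum of $Z[J_k]/\gamma$ over the segments of the ports. By the choice of the class, $\sigma\le Z[J_2\cup\dots\cup J_{r-1}]/K$. By (L), clean tours of weight at least $\mu/2$ visit both $J_1$ and $J_r$. Hence $\mu\sigma\le2\Gamma$.

Let $g_k$ and $g_{k'}$ be consecutive ports. By (L), clean tours of weight at least $\mu/2$ visit some $u\in J_k$ and some $u'\in J_{k'}$ with $g_k\unlhd u\prec u'\unlhd g_{k'}$. Thus $g_k\prec g_{k'}$. By Lemma 5(a), $c_{g_kg_{k'}}$ is at most $(Z[J_k]+Z[J_{k'}])/\gamma$ plus the cost of such a tour from $u$ to $u'$. Averaging over these tours and summing over the gaps gives $H\le2\sigma+2\Gamma/\mu$. In summary,

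$$\mu\sigma\le2\Gamma,\qquad \mu H\le6\Gamma. \tag{8}$$

**3. Plans.** Let $\tau$ be clean for $X$, and let $v_1,\dots,v_l$ be its terminals in order. For each residue modulo $f$, we build one plan of weight $z_\tau/f$. The total weight of all plans is then at most $\mu$.

A *break* is an index $a$ in the residue class with $2b<a\le l-2b$. By (T), $v_a$ lies in a gap. Let $p$ be the port that closes this gap, and let $v_y$ be the last terminal of $\tau$ before $p$. Then $a\le y<a+b$. Again by (T), we can choose

- an *exit* $v\in\{v_{y-b},\dots,v_y\}$ with $v\lhd p$, and
- an *entry* $v'\in\{v_{y+1},\dots,v_{y+b+1}\}$ with $p\unlhd v'$.

Both have indices within distance $2b$ of $a$.

Two consecutive breaks define a trip. It starts at the port of the first break, follows the terminals of $\tau$ from the entry of the first break to the exit of the second, and ends at the port of the second. This is well defined because $f>4b$. The trips of a plan occupy disjoint gaps and have at most $2f$ stops each.

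By Lemma 5(a), the two port connections at break $a$ together cost at most $Z[v_{a-2b},v_{a+2b}]/\gamma$. An arc contributes to at most $4b$ of these terms, and each index is a break in at most one plan of $\tau$. The weighted cost of all connections for $\tau$ is therefore at most

$$\frac{z_\tau}{f}\cdot\frac{4b}{\gamma}\,Z[\pi_\tau]=z_\tau Z[\pi_\tau]/K.$$

The remaining parts of the trips of a plan cost at most $c(\pi_\tau)$. Hence $G\le\Gamma$.

**4. Kept requests.** Call the first $2f$ and the last $2f$ terminals of a clean tour *marginal* on that tour. Pass up a request of $R_X$ if the clean tours on which one of its ends is marginal have weight greater than $1/4$. At most $16f\mu\le E_j$ requests are passed up.

A non-marginal terminal lies between two breaks in every plan of its tour. It is a stop of the plan unless its index is within distance $2b$ of a break. This excludes at most a fraction $(4b+1)/f\le1/80$ of the residues. Every kept request is thus carried by weight at least

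$$1-\tfrac1{50}-\tfrac14-\tfrac2{80}>\tfrac12.$$

Lemma 7 applies with $\kappa=2f$. By (8), it serves the kept requests by at most $44\rho\mu$ routes from $p_0$ to $p_m$, with load at most $2Q$ and total cost $O(\rho\Gamma)$.

### C.6 Joining the routes

Fix a level $j\le h$. Build a network with a source and a sink for the depot and one node for each cell of this level that has at least two ports. Traversing a node means driving directly from its first port to its last, at cost at most $H$. Every node is joined to the source and the sink. There is an arc from $X$ to $X'$ if the last port of $X$ precedes the first port of $X'$ in $\prec$. Arcs have the corresponding travel costs. The network is acyclic.

Say that a tour *supplies* $X$ if it is clean for $X$ and visits both the lower set of the first port and the upper set of the last port. By (L), these tours have weight at least $\mu_j/2$. Their weight is at most $\mu_j$.

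The cells supplied by a tour $\tau$, taken in the order of its passages, form a path in the network. By Lemma 5(a) and the triangle inequality, this path costs at most $c(\tau)$ plus $\sigma+H$ for each of its cells. Sending $z_\tau$ along it gives a flow of value at most $K$ with throughput at least $\mu_j/2$ at every node. By (4) and (8), this flow costs at most $17Z$.

Multiply the flow by $88\rho$. The throughput of each cell is now at least its number of routes, which is an integer. By integrality of network flows, there are at most $88\rho K$ source–sink paths, of total cost $O(\rho Z)$, that traverse each cell at least that often. Substitute each route for one traversal of its cell. By (4), this adds cost $O(\rho Z)$. We obtain $O(\rho K)$ depot-to-depot routes of load at most $2Q$ that serve all requests kept at level $j$.

Every request is kept by some cell or is passed up by the cell $N$. For the at most $E_0$ requests of the latter kind, draw each tour $\tau$ independently a Poisson number of times with mean $\rho z_\tau$. One of these requests is missed with probability at most $E_0e^{-\rho}<1/2$. By Markov's inequality, some outcome serves all of them with at most $4\rho K$ tours of total cost at most $4\rho Z$. Delete all other requests and all duplicates from these tours.

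It remains to restore the capacity. In a route of load at most $2Q$, at most three requests of size greater than $Q/2$ are on board together. Three vehicles therefore suffice for these. Assign the other requests, in the order of their pick-ups, to any of four further vehicles that has room. If none had room, each would hold more than $Q/2$, and the load of the route would exceed $2Q$.

Each of the seven vehicles skips all locations other than the ends of its own requests. What remains is a $\prec$-chain that respects the capacity, hence a tour. It costs no more than the route.

Summing over the $h+1$ levels and the last sample gives a $\varphi$-rounding with $\varphi=O((h+2)\rho)=O(\alpha(K,Q))$. ∎

## D Proof of Theorem 3

In both instances, all sizes and service times are 1. The maximum ride times and the horizon are large enough to be irrelevant.

**(a)** Let $m=\lfloor2\sqrt Q\rfloor\ge\sqrt Q$. Take two places at distance $m$ from each other and at distance $m^2$ from the depot. There is one request $(a,b)$ for all $1\le a<b\le m$. It is picked up at the first place at time $m^2+3ma+b$, which we call stage $a$. It is delivered at the second place at time $m^2+3mb+a$, in stage $b$.

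Stops at the same place have distinct integer times. Stops in different stages are at least $2m+1$ apart in time, and stops in the same stage are less than $m$ apart. Hence two stops cannot share a tour exactly if they are a pick-up and a delivery of the same stage.

For $S\subseteq\{1,\dots,m\}$, the requests $(a,b)$ with $a\in S$ and $b\notin S$ therefore form a tour, as there are at most $m^2/4\le Q$ of them. This tour costs less than $3m^2$. Giving every $S$ the weight $4/2^m$ yields a fractional cover with $K=4$ and $0<Z\le12m^2$.

Now take any set of tours serving all requests, and let $F_a$ be the set of those with a pick-up in stage $a$. For $a<b$, the tour serving $(a,b)$ lies in $F_a\setminus F_b$. The $m$ sets $F_a$ are thus distinct, so there are at least $\log m\ge\frac12\log Q$ tours. Each costs at least $2m^2$, which gives a total of at least $\frac1{12}Z\log Q$.

**(b)** Put all ends at one place at distance 1 from the depot. Number them by $i^+=i$ and $i^-=n+i$, and give $u$ the window $[u,u]$.

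All pick-ups precede all deliveries. The tours are therefore exactly the sets of one or two requests, and each costs 2. Every fractional cover has weight at least $n/2$ and cost at least $n$. Weight $1/2$ on the pairs $\{1,2\},\{2,3\},\dots,\{n,1\}$ attains both bounds. Theorem 1 gives the statement on the LAEB relaxation.

For the LB relaxation, set $\bar x_{u,u+1}=\bar x_{u,u+2}=\frac12$ wherever these arcs exist in $N$, and

$$\bar x_{0^+,1}=\bar x_{2n,0^-}=1,\qquad \bar x_{0^+,2}=\bar x_{2n-1,0^-}=\tfrac12.$$

All degrees are 1, the solution uses $3/2$ vehicles, and its cost is 3. Constraints (1) hold with $B_u=u$ and with the two depots at the ends of the horizon. Constraints (2) hold with $Q_u=0$ for $u\in\{0^+,2n,0^-\}$ and $Q_u=1$ otherwise.

For (3), there are two arc-disjoint paths from $i$ to $n+i$. If $n$ is even, one uses only steps of length 1 and the other only steps of length 2. If $n$ is odd, use the steps $1,2,\dots,2$ and $2,\dots,2,1$. So at least one unit of flow enters every set $S$ in (3). The in-degrees in $S$ sum to $|S|-1$, and (3) follows. ∎

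## E Proof of Theorem 4

We prove the three claims in turn.

**1. Comparison.** Given an LP solution of the TIEB formulation, forget the times. This yields a flow of the same cost in the event graph that satisfies the three flow constraints.

Every location has throughput 1. Let $B_u$ be the flow-weighted mean of the service start times at $u$. The window and ride-time constraints hold for each pair in $\Omega_i$, and hence for the means.

A share $\bar x_{uv}$ of the flow goes directly from $u$ to $v$. The remaining flow is served at $u$ no later than $\ell_u$ and at $v$ no earlier than $e_v$. Therefore
$$B_v-B_u\ge\bar x_{uv}(s_u+t_{uv})+(1-\bar x_{uv})(e_v-\ell_u)\ge s_u+t_{uv}-M_{uv}(1-\bar x_{uv}).$$
Thus (1) holds, and $Z^{rel}_{LAEB}\le Z^{rel}_{TIEB}$.

**2. Rounding.** Regard each pair in $\Omega_i$ as a copy of request $i$ with single-point windows. Time increases strictly along the arcs between timed events. An LP solution of cost $Z$ therefore decomposes into weighted tours of copies.

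For each request, keep one copy of weight at least $1/\omega$ and delete its other copies from all tours. The kept copies form an ordered instance. Multiply all weights by $\omega$. Where a copy now has weight greater than 1, delete it from a suitable fraction of its tours.

The result is a fractional cover for $\omega K$ vehicles of cost at most $\omega Z$. Apply Theorems 1 and 2 to it. The tours obtained are feasible for the original instance and form a $C\omega\,\alpha(\omega K,Q)$-rounding.

**3. Strictness.** Take $K=1$, $Q=2$, and two requests of size 1 whose ends all lie at one place at distance 1 from the depot. Let $c=t$, $s_i=1$, $L_i=10$, and let all windows be $[1,11]$. The event graph contains the cycles
$$1^+\to2^+\to1^-\to2^-\to1^+\qquad\text{and}\qquad2^+\to1^+\to2^-\to1^-\to2^+.$$
Give each the weight $1/2$, and set $B_u=1$ for all $u\in N$. Since $\bar x_{uv}\le\frac12$ and $M_{uv}\ge11$, constraints (1) hold. Hence $Z^{rel}_{LAEB}=0$.

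In the TIEB relaxation, every cycle passes through the depot and has positive cost. Hence $Z^{rel}_{TIEB}>0$. ∎
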